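\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[SMGD and effective dimension]{Stochastic Markov gradient descent and the effective dimension of low-bit training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic Markov gradient descent (SMGD) trains a model while keeping its $n$ weights on a lattice. We show that the accuracy lost to the lattice is controlled by the ridge leverage scores of the Hessian, rather than by $n$ and the condition number. The bound covers smooth convex and weakly convex costs, extends to the last iterate, and has a matching lower bound for every Hessian when gradient noise dominates. For convex costs and for least squares we also obtain error floors with optimal constants.
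\end{abstract}

\maketitle

\section{Introduction}

Storing the weights of a neural network with few bits saves memory, but methods such as BinaryConnect \cite{BC} keep a full-precision copy of the weights until training ends. Ashbrock and Powell \cite{AP} proposed stochastic Markov gradient descent (SMGD), which needs no such copy. It performs a random walk on a lattice $\alpha\Z^n$ whose average step is a gradient step for the cost function $f$.

The price of staying on the lattice is an {\em error floor} that persists however small the learning rate is. Suppose that $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, put $\kappa=L/\mu$, and let the gradient noise have Euclidean size $\sigma$. In terms of these parameters, the estimates in \cite{AP,LiDeSa} correspond to a floor of order
\begin{equation}\label{old-floor}
\alpha\sigma\sqrt n+\alpha^2\kappa Ln .
\end{equation}
This says little about overparametrized models, for which $n$ is huge and $\kappa$ is infinite.

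We replace \eqref{old-floor} by
\begin{equation}\label{new-floor}
\alpha\sigma\nu+\alpha^2h\nu .
\end{equation}
Here $h\le L\sqrt n$ is the Euclidean norm of the diagonal of the Hessian, and $\nu\le\sqrt n$ is the Euclidean norm of its vector of ridge leverage scores. If the Hessian has effective dimension $d$, then $\nu\le\sqrt d$, and $\nu$ is about $d/\sqrt n$ when the scores are evenly spread. In the latter case the two terms of \eqref{old-floor} shrink by factors of order at least $n/d$ and $\kappa n/d$.

Our results are the following.
\begin{itemize}
\item We prove \eqref{new-floor} without strong convexity, for the average cost along the walk and, up to a logarithm, for the last iterate. Nonconvex costs are included, see Theorem \ref{main-thm}.
\item We show that $\alpha\sigma\nu$ is the correct order for {\em every} Hessian, see Theorem \ref{lower-thm}.
\item We deduce a guarantee for two-layer networks in which the required resolution $\alpha$ does not depend on the width, see Corollary \ref{net-cor}.
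\item We reduce the radius outside which the iterates approach the minimizer from $\kappa\alpha\sqrt n/2$ in \cite{AP} to $\alpha\sqrt{\kappa n}/2$, which is the optimal order. The accompanying floor $Ln\alpha^2/8$ has the optimal constant, see Theorem \ref{rate-thm}.
\item For any least squares problem of rank $r$ with squared column norms at most $\ell$, we obtain the floor $\alpha^2\ell r/8$ in the limit of small learning rates. No lattice-valued method does better in the worst case, see Theorem \ref{ls-thm}.
\end{itemize}

Section \ref{background-sec} reviews earlier bounds, and Section \ref{smgd-sec} fixes the algorithm and assumptions. Section \ref{cost-sec} contains the main theorem, its lower bound, and applications. Section \ref{rate-sec} concerns the distance to the minimizer. Section \ref{exact-sec} treats exact gradients and gives examples showing sharpness.

\section{Background: gradient descent with stochastic rounding}\label{background-sec}

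For $s\in\R$, the {\em stochastic rounding} $\SR(s)$ equals $\lfloor s\rfloor+1$ with probability $s-\lfloor s\rfloor$, and equals $\lfloor s\rfloor$ otherwise. Its mean is $s$. With $\delta={\rm dist}(s,\Z)$, its variance is $\delta(1-\delta)$, so
\begin{equation}\label{sr-var}
\tfrac12\,{\rm dist}(s,\Z)\le {\rm Var}\,\SR(s)\le |s|.
\end{equation}

Stochastic rounding of weights was popularized in \cite{Gupta}, and a floor proportional to $\alpha\sqrt n$ was proved for convex costs in \cite{Li2017}. For strongly convex costs with minimizer $x^*$ and gradient estimator $G$, the work in \cite{LiDeSa} gives a floor of order
\begin{equation}\label{lds}
\alpha\,\E\|G(x^*)\|_1+\alpha^2L_1^2/\mu ,
\end{equation}
where $L_1$ is the Lipschitz constant of $G$ from $\ell_2$ to $\ell_1$. The dimension is hidden in the norms: strong convexity forces $L_1\ge\mu\sqrt n$, and $L_1$ can be as large as $L\sqrt n$.

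The main theorems of \cite{AP} are one-step estimates, conditioned on the event $\mathcal E^t$ defined in Section \ref{smgd-sec}. With learning rate $\gamma$, and with the conditioning suppressed, they read
\begin{align}
\E f(x^{t+1})&\le f(x^t)-\gamma\|\nabla f(x^t)\|_2^2+\tfrac12L\alpha\gamma\,\E\|G(x^t)\|_1,\label{ap1}\\
\E\|x^{t+1}-x^*\|_2^2&\le(1-2\gamma\mu)\|x^t-x^*\|_2^2\notag\\
&\qquad+L\alpha\gamma\sqrt n\,\|x^t-x^*\|_2+\alpha\gamma\,\E\|G(x^*)\|_1.\label{ap2}
\end{align}

Among later results, \cite{Xia} treats Polyak--\L ojasiewicz costs, and \cite{Xu} bounds gradient norms on finite grids when the Hessian is dominated by a diagonal matrix. The scaling laws in \cite{WM} exploit the spectrum, but there the features are rounded and the weights are not. The closest work to ours is by Kim and Park \cite{KP}, who study quadratics with exact gradients on a bounded grid. They show that the error drops to $O(\alpha^2r)$ when a minimizer lies on the grid and the Hessian has rank $r=o(n)$, a random eigenbasis, and nonzero eigenvalues of order $n/r$. On the full lattice, we obtain bounds of this kind for non-quadratic costs, noisy gradients, arbitrary spectra, and arbitrary minimizers.

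Our proofs use the {\em Moreau envelope}
$$f_\lambda(x)=\inf_{z\in\R^n}\Big(f(z)+\frac{\|x-z\|_2^2}{2\lambda}\Big)\quad(\lambda>0),\qquad f_0=f.$$
Its use as a potential for weakly convex stochastic optimization is due to \cite{DD}. Letting $\lambda$ shrink to zero along the run in order to control the last iterate appears in \cite{GS,CR}. What we add is that independent rounding errors are charged only to the diagonal of the Hessian of $f_\lambda$, together with a bound on their size that the walk itself enforces.

\section{Stochastic Markov gradient descent}\label{smgd-sec}

Fix a resolution $\alpha>0$, a normalizer $\eta>0$, and a starting point $x^0\in\alpha\Z^n$. The learning rate is $\gamma=\alpha/\eta$. Let $G^0,G^1,\dots$ be independent copies of a random map $G:\R^n\to\R^n$ with $\E G(x)=\nabla f(x)$ for all $x$. We study
\begin{equation}\label{smgd}
x^{t+1}_i=x^t_i-\alpha\,\SR\big(G^t(x^t)_i/\eta\big),\qquad i=1,\dots,n,
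\end{equation}
where every rounding uses fresh independent randomness.

Let $\mathcal E^t$ be the event $\|G^t(x^t)\|_\infty\le\eta$. On this event, coordinate $i$ moves one level against the sign of $G^t(x^t)_i$ with probability $|G^t(x^t)_i|/\eta$, which is the rule in \cite{AP}. Off this event, \cite{AP} caps the move at one level and its estimates do not apply, whereas \eqref{smgd} allows a longer move. Our results therefore hold for the capped rule whenever $\mathcal E^t$ is almost sure, as it is in Sections \ref{batch-sec} and \ref{rate-sec}. Otherwise they are statements about \eqref{smgd}.

By \eqref{sr-var}, we may write
\begin{equation}\label{xi}
x^{t+1}=x^t-\gamma G^t(x^t)+\xi^t,\qquad \E\big[(\xi^t_i)^2\mid x^t,G^t\big]\le\alpha\gamma\,|G^t(x^t)_i|,
\end{equation}
where the coordinates of $\xi^t$ are independent and centered given $G^t$ and the past. Throughout, $f^*=\inf f$ is finite and
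$$F_t=\E f(x^t)-f^*.$$

\section{Error estimates: cost bounds from leverage scores}\label{cost-sec}

In this section we assume that $\E\|G(x)-\nabla f(x)\|_2^2\le\sigma^2$ for all $x$, that $\nabla f$ is Lipschitz, and that there are $\rho\ge0$ and matrices $0\preceq H(z)\preceq LI$ with
\begin{equation}\label{curv}
-\rho I\preceq\nabla^2f(z)\preceq H(z)\quad\text{for almost every }z.
\end{equation}
Every $f$ with $L$-Lipschitz gradient satisfies \eqref{curv} with $\rho=L$ and $H=LI$, and convex costs allow $\rho=0$. The iterates have finite second moments, so all expectations below are finite.

For $\lambda\ge0$ define
$$c_i(\lambda)=\sup_z\big[H(z)(I+\lambda H(z))^{-1}\big]_{ii},\qquad w(\lambda)=\Big(\sum_{i=1}^nc_i(\lambda)^2\Big)^{1/2},$$
and put
$$h=w(0),\qquad \nu(\lambda)=\lambda w(\lambda).$$
One always has $\nu(\lambda)\le\min(\sqrt n,\lambda h)$. If $H$ is constant, the numbers $\lambda c_i(\lambda)\in[0,1)$ are its {\em ridge leverage scores} \cite{AM}. Their sum $d(\lambda)\le{\rm rank}\,H$ is the {\em effective dimension}, and
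$$d(\lambda)/\sqrt n\le\nu(\lambda)\le\sqrt{d(\lambda)}.$$

The main theorem involves an optimization error $A$ and a noise level $B_T$, given by
\begin{gather*}
A(\lambda)=f_\lambda(x^0)-f^*,\qquad B_T(\lambda)=\gamma\sigma^2+\alpha\,\nu(\lambda)\,Q_T,\\
Q_T=2\sigma+\alpha h+2\sqrt{F_0/(\gamma T)}.
\end{gather*}
Note that $A(\lambda)\to0$ as $\lambda\to\infty$. If $f$ has a minimizer $x^*$, then $A(\lambda)\le\|x^0-x^*\|_2^2/(2\lambda)$.

\begin{theorem}\label{main-thm}
Suppose that \eqref{curv} holds, $\gamma L\le1$, and $T\ge1$. For every $\lambda\ge\gamma$ with $\lambda\rho\le1/2$, the iterates \eqref{smgd} satisfy
\begin{equation}\label{main-local}
\frac1T\sum_{t=0}^{T-1}\E\big[f(x^{t+1})-f_\lambda(x^t)\big]\le\frac{\lambda}{\gamma T}A(\lambda)+\frac32B_T(\lambda).
\end{equation}
If $\gamma T\rho\le1/2$, which holds for all $T$ in the convex case, then
\begin{align}
\frac1T\sum_{t=1}^TF_t&\le2A(\gamma T)+2B_T(\gamma T),\label{main-avg}\\
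F_T&\le4A(\gamma T)+18\log(eT)\,B_T(\gamma T).\label{main-last}
\end{align}
\end{theorem}

For small $\gamma$ and large $\gamma T$, the bound \eqref{main-avg} reduces to the floor \eqref{new-floor}. The bound \eqref{main-local} holds at all horizons for every cost that is bounded below and covered by \eqref{ap1}. It compares each iterate with the best point near its predecessor.

The next theorem shows that $\nu$ cannot be replaced by any essentially smaller function of $H$.

\begin{theorem}\label{lower-thm}
Let $H\ne0$ satisfy $0\preceq\gamma H\preceq I$, let $0\le\sigma\le\eta/4$, and let $T\ge1$. Take $f(x)=\frac12\langle x,Hx\rangle$ and $x^0=0$. There is an unbiased estimator with $\|G(x)-\nabla f(x)\|_2=\sigma$ for which
$$F_t\ge\frac{t}{8T}\,\alpha\sigma\,\nu(\gamma T),\qquad 1\le t\le T.$$
If moreover $\alpha h\le\sigma\le\eta\,\nu(\gamma T)$, then
$$\frac1{16}\,\alpha\sigma\,\nu(\gamma T)\le\frac1T\sum_{t=1}^TF_t\le8\,\alpha\sigma\,\nu(\gamma T).$$
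\end{theorem}

The upper restrictions on $\sigma$ hold once $\eta$ is large, with $\gamma T$ fixed. We prove the two theorems in Sections \ref{main-pf-sec} and \ref{lower-pf-sec}, and apply the first in Section \ref{batch-sec}.

\subsection{Proof of Theorem \ref{main-thm}}\label{main-pf-sec}

Assume \eqref{curv} and $\gamma L\le1$ throughout. We begin with the curvature of the envelope. Let $e^1,\dots,e^n$ be the standard basis.

\begin{lemma}\label{curv-lemma}
Let $\lambda\ge0$ and $\lambda\rho\le1/2$. For all $x,u\in\R^n$ and $s\in\R$,
\begin{align}
f_\lambda(x+se^i)&\le f_\lambda(x)+s\,\partial_if_\lambda(x)+\tfrac12c_i(\lambda)s^2,\label{coord}\\
f_\lambda(x+u)&\le f_\lambda(x)+\langle\nabla f_\lambda(x),u\rangle+\frac{\|u\|_2^2}{2(\lambda+\gamma)}.\label{global}
\end{align}
\end{lemma}

\begin{proof}
Let $\lambda>0$. The function minimized in the definition of $f_\lambda(x)$ is strongly convex. It has a unique minimizer $p(x)$, and $\nabla f_\lambda(x)=(x-p(x))/\lambda$, see e.g.\ \cite{DD}. The map $p$ is the inverse of $\Phi(z)=z+\lambda\nabla f(z)$. Since $\Phi$ is Lipschitz and $\langle\Phi(z)-\Phi(z'),z-z'\rangle\ge\frac12\|z-z'\|_2^2$, both maps are Lipschitz. Hence they are differentiable almost everywhere and preserve null sets. For almost every $x$, the chain rule and \eqref{curv} at $z=p(x)$ give
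$$Dp(x)=(I+\lambda\nabla^2f(z))^{-1}\succeq(I+\lambda H(z))^{-1}.$$
Since $\nabla^2f_\lambda=(I-Dp)/\lambda$, it follows that
$$\nabla^2f_\lambda(x)\preceq H(z)(I+\lambda H(z))^{-1}.$$
For $\lambda=0$ this holds with $z=x$ by \eqref{curv}. Thus, almost everywhere, $\partial_i^2f_\lambda\le c_i(\lambda)$ and $\nabla^2f_\lambda\preceq\frac{L}{1+\lambda L}I\preceq\frac1{\lambda+\gamma}I$. Because $\nabla f_\lambda$ is Lipschitz, mollifications of $f_\lambda$ satisfy these bounds everywhere. Apply Taylor's theorem to them and pass to the limit.
\end{proof}

The next lemma compares one step of SMGD with an exact gradient step. Put
$$y^t=x^t-\gamma\nabla f(x^t),\qquad q_t=\big(\E\|G^t(x^t)\|_2^2\big)^{1/2}.$$

\begin{lemma}\label{noise-lemma}
If $\lambda\ge0$ and $\lambda\rho\le1/2$, then
$$\E f_\lambda(x^{t+1})\le\E f_\lambda(y^t)+\frac{\gamma^2\sigma^2}{2(\lambda+\gamma)}+\frac{\alpha\gamma}2\,w(\lambda)\,q_t.$$
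\end{lemma}

\begin{proof}
Condition on $x^t$ and $G^t$. Add the errors $\xi^t_ie^i$ of \eqref{xi} one at a time, applying \eqref{coord} at each stage. Each linear term has mean zero, since $\xi_i^t$ is centered and independent of the errors already added. Therefore
$$\E[f_\lambda(x^{t+1})\mid x^t,G^t]\le f_\lambda\big(x^t-\gamma G^t(x^t)\big)+\frac{\alpha\gamma}2\sum_{i=1}^nc_i(\lambda)|G^t(x^t)_i|.$$
By Cauchy--Schwarz, the sum has expectation at most $w(\lambda)q_t$. For the first term, apply \eqref{global} at $y^t$ with $u=\gamma(\nabla f(x^t)-G^t(x^t))$, which is centered given $x^t$.
\end{proof}

We now record the effect of the exact step on the envelope. For convex $f$, inequalities like \eqref{shift} are the basis of \cite{CR}.

\begin{lemma}\label{step-lemma}
Let $y=x-\gamma\nabla f(x)$, let $\lambda\ge0$ satisfy $\lambda\rho\le1/2$, and put $\lambda^+=(\lambda+\gamma)/(1+\gamma\rho)$. Then
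\begin{equation}\label{shift}
f_\lambda(y)\le f_{\lambda^+}(x)\le f_\lambda(x).
\end{equation}
If $\lambda>0$, then also
\begin{equation}\label{gain}
f(y)-f_\lambda(x)\le\frac\lambda\gamma\big(f_\lambda(x)-f_\lambda(y)\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{curv} and $\gamma L\le1$,
\begin{equation}\label{descent}
f(y)\le f(x)-\tfrac\gamma2\|\nabla f(x)\|_2^2,
\end{equation}
and $f(x)\le f(z)+\langle\nabla f(x),x-z\rangle+\frac\rho2\|x-z\|_2^2$ for all $z$. Adding these and expanding $\|y-z\|_2^2$ gives
\begin{equation}\label{three}
f(y)+\frac{\|y-z\|_2^2}{2\gamma}\le f(z)+\frac{1+\gamma\rho}{2\gamma}\|x-z\|_2^2.
\end{equation}
This proves the first inequality of \eqref{shift} when $\lambda=0$. For $\lambda>0$, let $\theta=\gamma/(\lambda+\gamma)$ and test the infimum defining $f_\lambda(y)$ at $\theta y+(1-\theta)z$. Convexity of $f+\frac\rho2\|\cdot\|_2^2$ gives
$$f_\lambda(y)\le\theta f(y)+(1-\theta)f(z)+\frac12\Big(\rho\theta(1-\theta)+\frac{(1-\theta)^2}\lambda\Big)\|y-z\|_2^2.$$
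As $\rho\le1/\lambda$, the expression in parentheses is at most $(1-\theta)/\lambda=\theta/\gamma$. By \eqref{three}, the right side is then at most $f(z)+\|x-z\|_2^2/(2\lambda^+)$. Taking the infimum over $z$ proves the first inequality of \eqref{shift}. The second holds because $\lambda^+\ge\lambda$.

Finally, take $z=p(x)$ in \eqref{three} to obtain
$$f_\lambda(y)\le f(z)+\frac{\|y-z\|_2^2}{2\lambda}\le f_\lambda(x)+\frac\gamma\lambda\Big(f(z)+\frac\rho2\|x-z\|_2^2-f(y)\Big).$$
Since $f(z)+\frac\rho2\|x-z\|_2^2\le f_\lambda(x)$, this gives \eqref{gain}.
\end{proof}

The rounding error grows with the gradient, but large gradients force the cost down. The last lemma makes this quantitative.

\begin{lemma}\label{grad-lemma}
For all $t\ge0$ and $T\ge1$,
$$q_t^2\le\frac4\gamma(F_t-F_{t+1})+4\sigma^2+\alpha^2h^2\qquad\text{and}\qquad\frac1T\sum_{t=0}^{T-1}q_t\le Q_T.$$
\end{lemma}

\begin{proof}
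Combine Lemma \ref{noise-lemma} for $\lambda=0$ with \eqref{descent} and $\E\|\nabla f(x^t)\|_2^2\ge q_t^2-\sigma^2$. The result is
$$q_t^2\le\frac2\gamma(F_t-F_{t+1})+2\sigma^2+\alpha hq_t.$$
The first claim follows from $\alpha hq_t\le\frac12(q_t^2+\alpha^2h^2)$. Summing it and using $F_T\ge0$ gives $\frac1T\sum_{t<T}q_t^2\le Q_T^2$, which implies the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-thm}]
For $0\le s\le1/\gamma$, the function $s/(1+\lambda s)$ is nonincreasing in $\lambda$, while its products with $\lambda$ and with $\lambda+\gamma$ are nondecreasing. By the spectral theorem, $w(\lambda)$ has the same three properties. In particular,
\begin{equation}\label{w-bound}
w(\lambda')\le\frac{2\nu(\lambda)}{\lambda'+\gamma}\qquad\text{if }0\le\lambda'\le\lambda\text{ and }\lambda\ge\gamma.
\end{equation}

\noindent{\em Step 1: the averaged bounds.} Put $E_t=\E f_\lambda(x^t)-f^*\ge0$ and $b_t=\gamma\sigma^2+\alpha\nu(\lambda)q_t$. Then $E_0=A(\lambda)$, and $\frac1T\sum_{t<T}b_t\le B_T(\lambda)$ by Lemma \ref{grad-lemma}. Apply Lemma \ref{noise-lemma} with parameters $\lambda$ and $0$, noting that $\gamma h\le2\nu(\lambda)$ by \eqref{w-bound}. This gives
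\begin{equation}\label{two-noise}
\E f_\lambda(x^{t+1})\le\E f_\lambda(y^t)+\frac\gamma{2\lambda}b_t,\qquad\E f(x^{t+1})\le\E f(y^t)+b_t.
\end{equation}
Together with \eqref{gain}, these imply
$$\E\big[f(x^{t+1})-f_\lambda(x^t)\big]\le\frac\lambda\gamma(E_t-E_{t+1})+\frac32b_t.$$
Averaging over $t$ proves \eqref{main-local}.

Now let $\lambda=\gamma T$. By \eqref{shift} and \eqref{two-noise}, $E_{t+1}\le E_t+b_t/(2T)$, so $E_t\le A(\lambda)+\frac12B_T(\lambda)$ for $t\le T$. The left side of \eqref{main-local} is the average of $F_{t+1}-E_t$, and \eqref{main-avg} follows.

\medskip
\noindent{\em Step 2: a recursion for the last iterate.} Write $\nu=\nu(\gamma T)$ and $Q=Q_T$. Let $\lambda_k=\gamma\sum_{j=1}^k(1+\gamma\rho)^{-j}$, so that $\lambda_0=0$ and $\lambda_{k+1}=\lambda_k^+$. Since $\gamma T\rho\le1/2$, we have $k\gamma/2\le\lambda_k\le k\gamma$ for $k\le T$. The numbers $w_t=w(\lambda_{T-1-t})$ are nondecreasing in $t$, with $w_{T-1}=h$, and \eqref{w-bound} gives
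\begin{equation}\label{wt}
\gamma w_t\le\frac{4\nu}{T-t}.
\end{equation}
Lemma \ref{noise-lemma} and \eqref{shift} yield
$$\E f_{\lambda_{T-1-t}}(x^{t+1})\le\E f_{\lambda_{T-t}}(x^t)+\frac{\gamma\sigma^2}{T-t}+\frac{\alpha\gamma}2w_tq_t.$$
Directly from its definition, $A$ is nonincreasing and $A(\lambda/2)\le2A(\lambda)$. Summing over $t$ therefore gives
\begin{equation}\label{telescope}
F_T\le2A(\gamma T)+\gamma\sigma^2\log(eT)+\frac\alpha2\sum_{t=0}^{T-1}\gamma w_tq_t.
\end{equation}

We estimate the last term. It vanishes if $Q=0$, so assume $Q>0$. By \eqref{wt} and Lemma \ref{grad-lemma}, the indices $t<T/2$ contribute at most $4\alpha\nu Q$. For the other indices, Lemma \ref{grad-lemma} gives
$$q_t\le2Q+\frac{q_t^2}{8Q}\le\frac{17}8Q+\frac{F_t-F_{t+1}}{2\gamma Q}.$$
Hence they contribute at most
$$\frac{17}4\alpha\nu Q\log(eT)+\frac\alpha{4Q}\sum_{T/2\le t<T}w_t(F_t-F_{t+1}).$$
Since $w_t$ increases to $h$ and $F_T\ge0$, summation by parts bounds this sum by $h\max_{T/2\le t<T}F_t$, where an empty maximum is zero. Put
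$$\Psi_T=2A(\gamma T)+9\log(eT)B_T(\gamma T).$$
As $\alpha h\le Q$, we conclude from \eqref{telescope} that
\begin{equation}\label{recursion}
F_T\le\Psi_T+\frac14\max_{T/2\le t<T}F_t.
\end{equation}

\noindent{\em Step 3: induction.} We show that $F_T\le2\Psi_T$, which is \eqref{main-last}. For $T=1$ this follows from \eqref{recursion}. For $T/2\le t<T$ we have $A(\gamma t)\le2A(\gamma T)$, $\nu(\gamma t)\le\nu(\gamma T)$, and $Q_t\le\sqrt2\,Q_T$. Thus $\Psi_t\le2\Psi_T$, and the induction hypothesis gives $F_t\le4\Psi_T$. Substituting this into \eqref{recursion} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{lower-thm}}\label{lower-pf-sec}

The idea is to distribute the gradient noise in proportion to the leverage scores.

\begin{proof}[Proof of Theorem \ref{lower-thm}]
Put $\tau_i=\gamma T\,c_i(\gamma T)$, $\nu=\nu(\gamma T)$, and $s_i=\sigma\tau_i/\nu$. Let $G(x)_i=(Hx)_i\pm s_i$ with independent fair signs. The two possible values of $G(x)_i/\eta$ differ by $2s_i/\eta\le1/2$, so their distances to $\Z$ add up to at least $2s_i/\eta$. By \eqref{sr-var}, $\E[(\xi_i^t)^2\mid x^t]\ge\alpha\gamma s_i/2$.

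Write $x^{t+1}=(I-\gamma H)x^t+\zeta^t$. The $\zeta^t$ are martingale differences. The rounding error is uncorrelated with the gradient noise, so the covariance of $\zeta^t$ dominates $\frac{\alpha\gamma}2\diag(s_i)$. Consequently,
$$F_t\ge\frac\alpha4\sum_{i=1}^ns_i\Big[\sum_{k=0}^{t-1}\gamma H(I-\gamma H)^{2k}\Big]_{ii}.$$
For $0\le a\le1$, the terms $a(1-a)^{2k}$ are nonincreasing in $k$, and $(1-a)^{2T}\le1/(1+Ta)$. Hence
$$\sum_{k=0}^{t-1}a(1-a)^{2k}\ge\frac tT\cdot\frac{1-(1-a)^{2T}}{2-a}\ge\frac t{2T}\cdot\frac{Ta}{1+Ta}.$$
Applying this to the eigenvalues of $\gamma H$ gives $F_t\ge\frac{\alpha t}{8T}\sum_is_i\tau_i=\frac t{8T}\alpha\sigma\nu$. Averaging over $t$ gives the lower bound $\alpha\sigma\nu/16$.

For the upper bound, note that $A=F_0=0$. The additional assumptions give $Q_T\le3\sigma$ and $\gamma\sigma^2\le\alpha\sigma\nu$. Thus $B_T(\gamma T)\le4\alpha\sigma\nu$, and \eqref{main-avg} applies.
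\end{proof}

\subsection{Cost bounds for mini-batch training}\label{batch-sec}

Let $f(x)=\frac1m\sum_{j=1}^m\phi_j(Y_j(x))$, where $Y_j(x)$ is the output of a model on the input $u_j$. Assume that each $\phi_j$ is nonnegative and $C^2$, with $|\phi_j'|\le1$ and $0\le\phi_j''\le1$, as for the logistic loss. Let $G$ be the average gradient of a uniformly random set of $k$ summands.

\begin{corollary}\label{linear-cor}
Let $Y_j(x)=\langle u_j,x\rangle$ with $\|u_j\|_\infty\le1$. Suppose that the $u_j$ span a subspace of dimension $r$ whose orthogonal projection has diagonal entries at most $\chi r/n$. If $\eta\ge\max(1,\alpha n)$, then $\mathcal E^t$ always holds, and
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TF_t\le2\chi r\Big(\alpha^2+\frac{2\alpha}{\sqrt k}\Big)+\frac{2\gamma n}k.$$
\end{corollary}

\begin{proof}
Take $H=\frac1m\sum_ju_ju_j^\top$, $L=n$, $\rho=0$, and $\sigma^2=n/k$. Then $\|G\|_\infty\le1$ and $h\le\sqrt n$. The matrix $\lambda H(I+\lambda H)^{-1}$ is dominated by the projection, so $\nu(\lambda)\le\chi r/\sqrt n$. Now let $T\to\infty$ in \eqref{main-avg}.
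\end{proof}

The last term can be made small by raising $\eta$, which does not refine the lattice. The remaining floor depends on $\chi r$ in place of $n$, and it stops improving appreciably once $k$ exceeds $\alpha^{-2}$.

Next consider a two-layer network of width $N$,
$$Y_j(x)=\frac1{\sqrt N}\sum_{l=1}^N\epsilon_l\,\varphi(\langle x_{(l)},u_j\rangle).$$
The signs $\epsilon_l$ are fixed, the weights are $x_{(l)}\in\R^{d_0}$, and $\|u_j\|_2\le1$. The activation $\varphi$ is $C^2$ with $|\varphi'|,|\varphi''|\le1$. Let $\beta\le1$ be the Euclidean norm of the diagonal of $\frac1m\sum_ju_ju_j^\top$.

\begin{corollary}\label{net-cor}
Suppose that $\alpha\le1$, $\eta\ge2$, and $f(x^0)\le\gamma T\le\sqrt N/2$. Then $\mathcal E^t$ always holds, and for every $z\in\R^{Nd_0}$,
$$\frac1T\sum_{t=1}^T\E f(x^t)\le2f(z)+\frac{\|z-x^0\|_2^2}{\gamma T}+2\gamma+24\,\alpha\beta\gamma T.$$
Moreover, with probability at least $1-d_0(T/\eta)^3/\sqrt N$, no weight moves more than twice in the first $T$ steps.
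\end{corollary}

\begin{proof}
We have $\|\nabla Y_j\|_2\le1$ and $\|\nabla Y_j\|_\infty\le N^{-1/2}$. So $\|G\|_\infty\le N^{-1/2}$, and we may take $\sigma=1$. The matrix $\nabla^2Y_j$ is block diagonal, and each block is $u_ju_j^\top$ times a scalar of size at most $N^{-1/2}$. Hence \eqref{curv} holds with $\rho=N^{-1/2}$, $L=2$, and
$$H(x)=\frac1m\sum_{j=1}^m\Big(\nabla Y_j(x)\nabla Y_j(x)^\top+N^{-1/2}I_N\otimes u_ju_j^\top\Big).$$
Each diagonal entry of $H(x)$ is at most $2N^{-1/2}$ times the corresponding entry of $\frac1m\sum_ju_ju_j^\top$. Thus $h\le2\beta$, $\nu(\gamma T)\le2\beta\gamma T$, and $Q_T\le6$. The first claim follows from \eqref{main-avg} and $f^*\ge0$.

At each step, a given weight moves with conditional probability at most $1/(\eta\sqrt N)$. A union bound over the $Nd_0$ weights and over triples of steps proves the second claim.
\end{proof}

The quantization term here does not involve $N$. By contrast, the factor $\E\|G\|_1$ in \eqref{ap1} can grow like $\sqrt N$ for these networks.

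\section{Error estimates: sharp rates of convergence}\label{rate-sec}

We now return to the parameters $L,\mu,n$ and sharpen \eqref{ap2}. In this section the weights may have a finite range. Let $K\ni x^0$ be a product of closed intervals, possibly unbounded, whose finite endpoints lie in $\alpha\Z$, and cancel every coordinate move that would leave $K$. For bounded $K$ and a mini-batch estimator, a large enough $\eta$ makes $\mathcal E^t$ certain.

\begin{theorem}\label{rate-thm}
Let $f$ be convex with $L$-Lipschitz gradient and with a global minimizer $x^*\in K$. Let $x\in K\cap\alpha\Z^n$ satisfy $\|G(x)\|_\infty\le\eta$ almost surely. Then
\begin{multline}\label{rate-eq}
\E\big[\|x^{t+1}-x^*\|_2^2\mid x^t=x\big]\\
\le\|x-x^*\|_2^2-2\gamma\Big(f(x)-f^*-\frac{Ln\alpha^2}8-\frac\alpha2s(x)\Big),
\end{multline}
where $s(x)=\E\|G(x)-\nabla f(x)\|_1$. If $G$ is almost surely the $L$-Lipschitz gradient of a convex function, then \eqref{rate-eq} also holds with $s(x)=\E\|G(x^*)\|_1$.
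\end{theorem}

\begin{proof}
The proposed move has mean $-\gamma\nabla f(x)$ and expected squared length $\alpha\gamma\E\|G(x)\|_1$. Cancelling moves amounts to projecting onto $K$, which does not increase the distance to $x^*$. So the left side of \eqref{rate-eq} is at most
\begin{equation}\label{expand}
\|x-x^*\|_2^2-2\gamma\langle\nabla f(x),x-x^*\rangle+\alpha\gamma\,\E\|G(x)\|_1,
\end{equation}
with equality if $K=\R^n$.

Put $\Gamma=\langle\nabla f(x),x-x^*\rangle-(f(x)-f^*)$. By \cite[Theorem 2.1.5]{Nesterov}, every convex $\psi$ with $L$-Lipschitz gradient satisfies
$$\frac1{2L}\|\nabla\psi(x)-\nabla\psi(x^*)\|_2^2\le\langle\nabla\psi(x),x-x^*\rangle-(\psi(x)-\psi(x^*)).$$
Take $\psi=f$ in the first case of the theorem, and $\nabla\psi=G$ in the second. In the second case, integrating $\E G=\nabla f$ along the segment from $x^*$ to $x$ gives $\E[\psi(x)-\psi(x^*)]=f(x)-f^*$. In both cases, $D=\nabla\psi(x)-\nabla\psi(x^*)$ satisfies $\E\|D\|_2^2\le2L\Gamma$, and hence
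\begin{equation}\label{l1}
\E\|G(x)\|_1\le s(x)+\E\|D\|_1\le s(x)+\sqrt{2Ln\Gamma}.
\end{equation}
Insert this into \eqref{expand} and use $\alpha\sqrt{2Ln\Gamma}-2\Gamma\le Ln\alpha^2/4$.
\end{proof}

In \cite{AP} the estimator is assumed to stay unbiased after conditioning on $\mathcal E^t$. Under that convention, the first case of Theorem \ref{rate-thm} applies to the conditional law of $G(x)$.

\begin{corollary}\label{rate-cor}
Suppose that Theorem \ref{rate-thm} applies at every $x\in K\cap\alpha\Z^n$, with $s(x)\le\sigma_1$. Then
$$\frac1T\sum_{t=0}^{T-1}F_t\le\frac{\|x^0-x^*\|_2^2}{2\gamma T}+\frac{Ln\alpha^2}8+\frac{\alpha\sigma_1}2.$$
If $f$ is also $\mu$-strongly convex and $\gamma\mu\le1$, then
$$\E\|x^T-x^*\|_2^2\le(1-\gamma\mu)^T\|x^0-x^*\|_2^2+\frac{\kappa n\alpha^2}4+\frac{\alpha\sigma_1}\mu.$$
\end{corollary}

\begin{proof}
For the first bound, take expectations in \eqref{rate-eq} and sum over $t$. For the second, insert $f(x)-f^*\ge\frac\mu2\|x-x^*\|_2^2$ into \eqref{rate-eq} and iterate.
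\end{proof}

In the setting of \eqref{lds}, one has $\|G(x)-G(x^*)\|_1\le L_1\|x-x^*\|_2\le L_1\sqrt{2\Gamma/\mu}$. Using this in \eqref{l1} shows that $Ln$ may be replaced by $L_1^2/\mu$ whenever the latter is smaller.

\section{Error bounds: exact gradients}\label{exact-sec}

Now let $G=\nabla f$ and $K=\R^n$. For strongly convex $f$, \cite[Corollary 6.5]{AP} shows that the squared distance to $x^*$ decreases in expectation outside the radius $\kappa\alpha\sqrt n/2$. Theorem \ref{rate-thm} gives a smaller radius.

\begin{corollary}\label{radius-cor}
Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient. If $x\in\alpha\Z^n$ satisfies $\|\nabla f(x)\|_\infty\le\eta$ and $\|x-x^*\|_2>\alpha\sqrt{\kappa n}/2$, then
$$\E\big[\|x^{t+1}-x^*\|_2^2\mid x^t=x\big]<\|x-x^*\|_2^2.$$
\end{corollary}

\begin{proof}
Here $s(x)=0$ and $f(x)-f^*\ge\frac\mu2\|x-x^*\|_2^2>Ln\alpha^2/8$.
\end{proof}

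Corollary \ref{linear-cor} contains the coherence factor $\chi$. For least squares with exact gradients this factor can be removed, and the error can be bounded in each direction separately.

\begin{theorem}\label{ls-thm}
Let $f(x)=\frac12\|Mx-b\|_2^2$, where $M$ has rank $r\ge1$ and its columns have squared norms at most $\ell$. Suppose that the nonzero eigenvalues of $MM^\top$ lie in $[\mu,L]$ with $\mu>0$, and that $\gamma L\le1$. Put
$$U_t=\frac{\alpha\sqrt\ell}{2-\gamma L}+\Big(1-\frac{\gamma\mu}2\Big)^t\sqrt{2F_0}.$$
Then $\E\langle\theta,M(x^t-x^*)\rangle^2\le U_t^2$ for every unit vector $\theta$ and every minimizer $x^*$. In particular,
$$F_t\le\frac r2U_t^2\qquad\text{and}\qquad\limsup_{t\to\infty}F_t\le\frac{\alpha^2\ell r}{2(2-\gamma L)^2}.$$
\end{theorem}

The proof is an induction in the semidefinite order, similar to the analysis of the self-balancing walk in \cite{ALS}. Here the induction hypothesis also bounds the size of the noise.

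\begin{proof}
Let $W=MM^\top$, let $\Pi$ be the orthogonal projection onto the range of $M$, and put $v^t=M(x^t-x^*)$ and $S_t=\E[v^t(v^t)^\top]$. Then $\nabla f(x^t)=M^\top v^t$ and $F_t=\frac12{\rm tr}\,S_t$. It suffices to prove $S_t\preceq U_t^2\Pi$. This holds for $t=0$, since $\|v^0\|_2^2=2F_0$.

Assume it holds for $t$. If $M_i$ is the $i$th column of $M$, then \eqref{xi} gives
$$\E(\xi_i^t)^2\le\alpha\gamma\,\E|\langle M_i,v^t\rangle|\le\alpha\gamma\sqrt\ell\,U_t.$$
We have $v^{t+1}=(I-\gamma W)v^t+M\xi^t$, and the $\xi^t_i$ are conditionally independent and centered. Therefore
$$S_{t+1}\preceq U_t^2(I-\gamma W)^2\Pi+\alpha\gamma\sqrt\ell\,U_tW.$$
Put $c=2-\gamma L\ge1$ and $U_\infty=\alpha\sqrt\ell/c\le U_t$. Since $(I-\gamma W)^2\Pi\preceq\Pi-c\gamma W$ and $W\succeq\mu\Pi$,
$$S_{t+1}\preceq U_t^2\Pi-c\gamma U_t(U_t-U_\infty)W\preceq\big(U_t^2-\gamma\mu U_t(U_t-U_\infty)\big)\Pi.$$
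The last scalar is at most $\big(U_t-\frac{\gamma\mu}2(U_t-U_\infty)\big)^2=U_{t+1}^2$.
\end{proof}

As $\gamma\to0$, this floor tends to $\alpha^2\ell r/8$. Rounding the coordinates of an exact minimizer independently can cost $\alpha^2\ell n/8$. Thus SMGD automatically gains from low rank, a gain that \cite{DiscQuant} pursues after training by means of discrepancy theory.

The next two examples establish the remaining claims of optimality. The first extends \cite[Example 6.6]{AP}.

\begin{example}
Let $1\le r\le n$. Let each column of $M$ be $\sqrt\ell$ times a standard basis vector of $\R^r$, with every basis vector occurring, and let $b=\frac12\alpha\sqrt\ell\,(1,\dots,1)$. Then $f^*=0$. For $x\in\alpha\Z^n$, every entry of $Mx-b$ has size at least $\frac12\alpha\sqrt\ell$, so
$$f(x)\ge\alpha^2\ell r/8\qquad\text{for all }x\in\alpha\Z^n.$$
Hence no lattice-valued method improves the limiting constant in Theorem \ref{ls-thm}. The case $r=n$ shows the same for the term $Ln\alpha^2/8$ in Corollary \ref{rate-cor}.

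If each basis vector occurs $n/r$ times, then $H=M^\top M$ has $h=\ell\sqrt n$ and $\nu(\lambda)\le r/\sqrt n$. So $f\ge\alpha^2h\nu(\lambda)/8$ on the lattice, and the second term of \eqref{new-floor} is also necessary.
\end{example}

\begin{example}
For $0<\mu\le L$, let
$$f(x_1,x_2)=\frac L4\Big(x_1-x_2-\frac\alpha2\Big)^2+\frac\mu4(x_1+x_2)^2.$$
Its Hessian has eigenvalues $\mu$ and $L$, and $x^*=(\alpha/4,-\alpha/4)$. Take $x=(j\alpha,j\alpha)$ with $j=\lfloor\sqrt\kappa/4\rfloor$, and let $\eta\ge\|\nabla f(x)\|_\infty$. Then
$$\langle\nabla f(x),x-x^*\rangle=2f(x)=\frac{L\alpha^2}8+2\mu j^2\alpha^2\le\frac{L\alpha^2}4,$$
while $\|\nabla f(x)\|_1\ge|\partial_1f(x)-\partial_2f(x)|=L\alpha/2$. By the equality case of \eqref{expand}, the expected squared distance to $x^*$ does not decrease at $x$. For even $n$, a sum of $n/2$ copies of $f$ in separate variables gives such a point at distance at least $\lfloor\sqrt\kappa/4\rfloor\alpha\sqrt n$ from the minimizer. The radius in Corollary \ref{radius-cor} therefore has the optimal order in $\kappa$ and $n$.
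\end{example}

\section{Conclusion}

The cost of training on a lattice is controlled by the leverage scores of the Hessian, and Theorem \ref{lower-thm} shows that this description is sharp when gradient noise dominates. We have not determined whether the logarithm in \eqref{main-last} is necessary. Theorems \ref{main-thm} and \ref{ls-thm} are proved on the full lattice, and it remains open which versions of them hold on a bounded grid when many weights saturate.

\end{document}
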